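# Learning with continuous experts using a random master

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line learning, expert advice, randomized prediction

**Abstract.** A master algorithm predicts binary labels using $m$ experts whose predictions lie in $[-1,+1]$. It knows that some expert has total loss at most an integer $k$. Mukherjee and Schapire gave a deterministic master with an explicit mistake bound $T_0$, and left the optimal random master as an open question. We construct that master for every $m$ and $k$, and show that its expected mistake bound is exactly the optimal bound for binary experts. We also show that the deterministic guarantee can be kept almost intact. A single master never makes more than $T_0+1$ mistakes and is optimal in expectation up to an absolute additive constant. A polynomial-time version has the same sure bound and makes at most $\frac12(T_0+\sqrt{k/\ln m})+O(1)$ mistakes in expectation. The one extra mistake cannot be avoided in general.

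## 1. Introduction

We study on-line prediction with advice from $m$ continuous experts. In each round the experts announce numbers in $[-1,+1]$, and a master guesses a label in $\{-1,+1\}$. An expert is charged half its distance from the true label, and the master is charged for each wrong guess. The master knows an integer $k$ that bounds the total loss of the best expert.

Using drifting games [8], Mukherjee and Schapire [7, Theorem 3] constructed a deterministic master that makes at most

$$T_0=\max\left\{q\in\mathbb N:\ q\le \lg m+\lg\binom{q+1}{\le k}\right\}\tag{1}$$

mistakes, where $\binom{t}{\le j}=\sum_{l=0}^j\binom tl$. They proved that this is within one of the deterministic optimum when $m>2^{2^k}$, and they asked for the optimal random master.

In Section 3 we answer that question and strengthen their theorem. Let $R(m,k)$ be the best possible bound on the expected number of mistakes. We give three masters, each valid for all $m\ge2$ and $k\ge0$. In the table, $C$ is an absolute constant.

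| Master | Bound with probability one | Bound in expectation |
|---|---|---|
| Mukherjee and Schapire [7] | $T_0$ | $T_0$ |
| Theorem 1 | none claimed | $R(m,k)$ |
| Theorem 3 | $T_0+1$ | $R(m,k)+C$ |
| Theorem 3, polynomial time | $T_0+1$ | $\frac12\big(T_0+1+\sqrt{k/\ln m}\big)+C$ |

The optimal master rests on a convexity property of the game with binary experts, proved in Section 4. Section 5 gives the matching lower bound. It also shows that insisting on $T_0$ in place of $T_0+1$ can remove the whole benefit of randomization. Section 6 proves the estimate that lets us combine the two guarantees.

It follows that continuous, abstaining and binary experts are equally powerful against a random master, whatever their number. The Appendix shows that this is false for deterministic masters.

**Other related work.** For binary experts, Cesa-Bianchi et al. [4] introduced the deterministic Binomial Weights algorithm. Random masters were studied by Abernethy et al. [1], whose binning algorithm is optimal when binary experts can be split into fractional masses, and by Brânzei and Peres [2]. Filmus et al. [5] characterized the optimal random master for binary experts through the randomized Littlestone dimension, and showed that its bound is asymptotically half the deterministic one. Their work is the closest to Theorem 1, and our recursion (3) is a form of theirs.

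For continuous experts, exponential weights [10,3] give the expected bound

$$E=\inf_{0<\beta<1}\frac{\ln m+k\ln(1/\beta)}{2\ln(2/(1+\beta))}.$$

Wang and Kohn [11] analyzed the drifting game of [7] asymptotically. To our knowledge, neither the exact optimum for continuous experts nor the simultaneous guarantee was known. The latter appears to be new for binary experts too.

## 2. Expert learning model

Fix integers $m\ge2$ and $k\ge0$. A round has four steps.

- The adversary chooses the experts' predictions $\mathbf x\in[-1,+1]^m$.
- The master chooses a distribution on $\{-1,+1\}$.
- The adversary, knowing this distribution and all earlier rounds, chooses a label $y\in\{-1,+1\}$. Expert $i$ loses $\frac12|y-x_i|$.
- The master's prediction is drawn. It is a mistake if it differs from $y$.

The number of rounds is unlimited, but some expert's total loss must stay at most $k$. We do not require the master to use a weighted majority vote.

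A master has *sure bound* $N$ if, against every adversary, it makes at most $N$ mistakes with probability one. It has *expected bound* $N$ if the same holds in expectation. The infimum of all expected bounds is $R(m,k)$. We write $R_{\rm bin}(m,k)$ for this infimum when $\mathbf x$ is restricted to $\{-1,+1\}^m$.

The *state* is the vector $\mathbf b\in\mathbb R^m$ of remaining budgets, so $b_i$ is $k$ minus the loss of expert $i$. Play starts at $k\mathbf 1$. Expert $i$ is *live* if $b_i\ge0$, and a state is live if some expert is. Label $y$ leads to the successor

$$\mathbf b^y=\mathbf b-\tfrac12(\mathbf 1-y\mathbf x).$$

Thus the successors $\mathbf b^+,\mathbf b^-$ have the form $\mathbf b-\mathbf a,\ \mathbf b-\bar{\mathbf a}$, where $\mathbf a\in[0,1]^m$ and $\bar{\mathbf a}=\mathbf 1-\mathbf a$. A round is *contested* if both successors are live. Otherwise only one label is legal, and all our masters predict it.

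### 2.1. Rounding the experts

In regret games, random rounding reduces continuous experts to binary ones; see, for example, [6]. That reduction does not respect a loss budget. If an expert predicts $0$ for $2k>0$ rounds, its rounded loss exceeds $k$ with constant probability, and a master for binary experts then promises nothing. We will round the current *state* afresh in every round. Since $0$ is an integer, this never kills a live expert.

## 3. Choosing predictions

We first recall how a potential yields a random master. We then give two potentials, one optimal and one easy to compute. Finally we show how to add a sure bound to any potential.

### 3.1. Potentials

**Definition 1.** A *potential* is a function $F\ge0$ on live states that is nondecreasing in each coordinate and satisfies

$$F(\mathbf b^+)+F(\mathbf b^-)\le 2F(\mathbf b)-1\tag{2}$$

whenever both successors are live.

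Write $\Delta_y=F(\mathbf b)-F(\mathbf b^y)$. In a contested round, $\Delta_y\ge0$ and $\Delta_++\Delta_-\ge1$. The next argument is standard; compare [5].

**Lemma 1.** *The master that predicts $-y$ with probability $\Delta_y/(\Delta_++\Delta_-)$ in contested rounds has expected bound $F(k\mathbf 1)$.*

**Proof.** If the label is $y$, a mistake has probability at most $\Delta_y$. The decreases of $F$ sum to at most $F(k\mathbf 1)$. □

### 3.2. Two potentials for continuous experts

Define $V:\mathbb Z^m\to\mathbb R$ as follows. If at most one expert is live, let $V(\mathbf b)=\max\{-1,b_1,\dots,b_m\}$. Otherwise let

$$V(\mathbf b)=\max_{\mathbf a}\frac{1+V(\mathbf b-\mathbf a)+V(\mathbf b-\bar{\mathbf a})}{2},\tag{3}$$

where $\mathbf a\in\{0,1\}^m$ ranges over the vectors that are not constant on the live experts. Both successors in (3) are live and have smaller *size* $\sum_i\max\{b_i+1,0\}$, so $V$ is well defined. It depends only on the multiset of nonnegative coordinates.

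The *rounding* of $\mathbf b\in\mathbb R^m$ is the random vector $\mathbf B$ with independent coordinates $B_i\in\{\lfloor b_i\rfloor,\lceil b_i\rceil\}$ and mean $\mathbf b$. Let $\bar V(\mathbf b)=\mathsf E\,V(\mathbf B)$ be the resulting multilinear extension.

**Theorem 1** (*The optimal random master*)**.** *The function $\bar V$ is a potential, and*

$$R(m,k)=R_{\rm bin}(m,k)=V(k\mathbf 1).$$

*Hence the master of Lemma 1 with $F=\bar V$ is exactly optimal against continuous experts.*

Only $S=\binom{m+k+1}{m}$ multisets of budgets can occur. We can tabulate $V$ on them, and compute the distribution of the rounded multiset by adding one expert at a time. This takes a number of arithmetic operations polynomial in $S$, so the master is efficient when either $m$ or $k$ is fixed.

The second potential is efficient for all $m$ and $k$. Like binning [1], it is built from binomial tails. For integers $t\ge0$ and $j$, put $f_t(j)=2^{-t}\binom{t}{\le j}$, which is $0$ for $j<0$. Extend this to $f_s(b)$, for real $s\ge0$ and real $b$, by linear interpolation in each variable. Then $f_s(b)$ is nondecreasing in $b$ and nonincreasing in $s$. Pascal's rule gives

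$$f_s(b)=\tfrac12\big(f_{s-1}(b)+f_{s-1}(b-1)\big)\qquad(s\ge1).\tag{4}$$

Define

$$u_s(\mathbf b)=\sum_{i=1}^m f_s(b_i),\qquad \Psi(\mathbf b)=\frac12\Big(\sum_{t=1}^\infty\min\{1,u_t(\mathbf b)\}-1\Big).$$

In this notation, (1) says that

$$u_{T_0+1}(k\mathbf 1)\ge\tfrac12>u_{T_0+2}(k\mathbf 1).\tag{5}$$

**Theorem 2** (*An explicit potential*)**.** *The function $\Psi$ is a potential, and*

$$\Psi(k\mathbf 1)\le\tfrac12\Big(T_0+1+\sqrt{k/\ln m}\Big).$$

We prove Theorems 1 and 2 in Section 4.

### 3.3. Keeping the sure bound

Define the *depth* of a live state by

$$d(\mathbf b)=\max\{s\ge0:\ u_s(\mathbf b)\ge\tfrac12\}.$$

Since $f_1(0)=\frac12$, the depth is at least $1$. It never increases during play, and $u_{d(\mathbf b)}(\mathbf b)=\frac12$ by continuity. By (5), $\lfloor d(k\mathbf 1)\rfloor=T_0+1$.

**Lemma 2.** *Let $t\ge1$ be an integer.*

(a) *If $u_t(\mathbf b)\le\frac12$, then $b_i\le\lfloor t/2\rfloor$ for every $i$.*

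(b) *If $b_i\le\lfloor t/2\rfloor$, then $f_{t-1}(b_i^+)+f_{t-1}(b_i^-)\le2f_t(b_i)$.*

(c) *In a contested round, $\min_y\lfloor d(\mathbf b^y)\rfloor\le\lfloor d(\mathbf b)\rfloor-1$.*

**Proof.** Part (a) holds because $f_t(\lfloor t/2\rfloor)\ge\frac12$ and $f_t$ is strictly increasing on $[-1,t]$.

The slope of $f_{t-1}$ on $[j-1,j]$ is $2^{1-t}\binom{t-1}{j}$, so $f_{t-1}$ is convex on $(-\infty,\lfloor t/2\rfloor]$. The points $b_i^\pm$ lie in $[b_i-1,b_i]$ and are symmetric about its midpoint. Thus (b) follows from (4).

For (c), take $t=\lfloor d(\mathbf b)\rfloor+1$, so that $u_t(\mathbf b)<\frac12$. By (a) and (b), some $y$ has $u_{t-1}(\mathbf b^y)<\frac12$, and so $d(\mathbf b^y)<t-1$. □

By (c), a master that always predicts the label of the deeper successor makes at most $\lfloor d(\mathbf b)\rfloor-1$ mistakes from state $\mathbf b$. This recovers the bound $T_0$ of [7].

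Our master keeps that strategy in reserve. After $M$ mistakes, define its *slack* by

$$\sigma=T_0+3-M-d(\mathbf b).$$

Initially $\sigma>1$, and the bound $T_0+1$ remains attainable while $\sigma>0$. Write $\delta_y=d(\mathbf b)-d(\mathbf b^y)\ge0$. On label $y$, the slack becomes $\sigma+\delta_y$ after a correct prediction and $\sigma+\delta_y-1$ after a mistake.

We add to the potential a penalty for small slack. Fix the absolute constants

$$K=324,\qquad c=\frac1{5K(K+1)},\qquad d_0=80K(K+1),\qquad \kappa=\frac{128}{c^3}.$$

Let $P(\sigma)=\kappa/\sigma$ for $\sigma>0$, and $P(\sigma)=+\infty$ otherwise.

---

**Algorithm 1** Random master with a sure bound

**Require:** $m$, $k$ and a potential $F$.

In each round, receive $\mathbf x$ and use the first rule that applies.

1. If the round is not contested, predict the legal label.
2. If $d(\mathbf b)<d_0$, predict a label $y$ that maximizes $d(\mathbf b^y)$.
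3. If some $y$ has $P(\sigma+\delta_y-1)\le P(\sigma)-1$, predict $-y$.
4. Set $\Gamma_y=\Delta_y+P(\sigma)-P(\sigma+\delta_y)$ for $y=\pm1$. Predict $-y$ with probability $\Gamma_y/(\Gamma_++\Gamma_-)$.

Then receive the label and update $\mathbf b$, $M$ and $\sigma$.

---

The following is our main result.

**Theorem 3** (*Simultaneous bounds*)**.** *For every potential $F$, Algorithm 1 has sure bound $T_0+1$ and expected bound $F(k\mathbf 1)+C$, where $C=\kappa+d_0$. In particular:*

(a) *With $F=\bar V$, the expected bound is $R(m,k)+C$.*

(b) *With $F=\Psi$, it is at most $\frac12\big(T_0+1+\sqrt{k/\ln m}\big)+C$, and each round takes a number of arithmetic operations polynomial in $m$ and $k$.*

Our value of $C$ is very large, and we have not tried to reduce it.

Lemma 2(c) alone does not suffice for the proof. We need to know that when one label lowers the depth by noticeably less than one, the other lowers it by more than one. This is the content of the next theorem, which is proved in Section 6.

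**Theorem 4** (*Progress of the depth*)**.** *Consider a contested round with $d=d(\mathbf b)\ge d_0$. If $\delta_y=1-\xi$ with $\xi>(\lceil d\rceil-d)/4$, then $\delta_{-y}\ge1+c\xi$.*

We use it through the following lemma.

**Lemma 3.** *If rule 4 is reached with $\sigma>0$, then for both labels $y$,*

$$P(\sigma+\delta_y-1)+P(\sigma+\delta_{-y})\le2P(\sigma).\tag{6}$$

**Proof of Theorem 3.** Call the rounds that begin with $d(\mathbf b)\ge d_0$ the first phase. They form an initial segment of the game. We show that each of them keeps $\sigma$ positive and does not increase

$$G=M+F(\mathbf b)+P(\sigma)$$

in conditional expectation.

A correct prediction never lowers $\sigma$ or raises $G$. A mistake under rule 3 lowers $P$ by at least one, so it also keeps $\sigma$ positive and does not raise $G$.

Under rule 4, both terms on the left of (6) are finite, so the new slack is positive in every outcome. Let the label be $y$. A correct prediction changes $G$ by $-\Gamma_y$. By (2) and (6), a mistake changes it by

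$$1-\Delta_y+P(\sigma+\delta_y-1)-P(\sigma)\le\Delta_{-y}+P(\sigma)-P(\sigma+\delta_{-y})=\Gamma_{-y}.$$

A mistake has probability $\Gamma_y/(\Gamma_++\Gamma_-)$, so the expected change is at most zero.

Since $M\le G$ and initially $G\le F(k\mathbf 1)+\kappa$, the first phase has at most $F(k\mathbf 1)+\kappa$ mistakes in expectation. By Lemma 2(c), fewer than $d_0$ mistakes follow it. This proves the expected bound.

Throughout the first phase, and at its end,

$$M+d(\mathbf b)-1=T_0+2-\sigma<T_0+2.$$

The left side is at least $M$. If the phase ends, Lemma 2(c) shows that it also bounds the final number of mistakes. That number is an integer, so it is at most $T_0+1$.

The bounds in (a) and (b) follow from Theorems 1 and 2. The running time is checked at the end of Section 4. □

**Proof of Lemma 3.** For $p,q>0$,

$$\frac1p-\frac1q\ge\frac2\sigma\quad\Longrightarrow\quad P(\sigma-p)+P(\sigma+q)\le2P(\sigma).\tag{7}$$

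Indeed, the hypothesis gives $p<\sigma$ and $p/(\sigma-p)\le q/(\sigma+q)$, which rearranges to the conclusion.

Let $y$ be a label with the smaller $\delta_y$. Write $\delta_y=1-\xi$, so $\xi\le1$, and put $p=\frac14\min\{1,\sigma\}$. Since $\sigma+d(\mathbf b)$ is an integer greater than $d(\mathbf b)$, we have $\lceil d(\mathbf b)\rceil-d(\mathbf b)\le4p$. Hence Theorem 4 gives $\delta_{-y}\ge1+c\xi$ whenever $\xi>p$.

*Case 1: $\xi\le p$.* Both $\delta_+$ and $\delta_-$ are at least $1-p\ge\frac34$. Also $1/p\ge2+2/\sigma$. So (7) with $q=\frac34$ gives (6) for both labels.

*Case 2: $\xi>p$ and $\sigma\ge4/c$.* Here

$$\frac1\xi-\frac1{1+c\xi}\ge\frac1\xi-\frac1{(1+c)\xi}\ge\frac c2\ge\frac2\sigma,$$

so (7) gives (6) for $y$. For $-y$, both arguments on the left of (6) are at least $\sigma$.

*Case 3: $\xi>p$ and $\sigma<4/c$.* Now $\xi>p\ge c\sigma/16$, and so

$$P(\sigma)-P(\sigma+\delta_{-y}-1)\ge\frac\kappa\sigma\Big(1-\frac1{1+c^2/16}\Big)\ge\frac{\kappa c}4\cdot\frac{c^2}{32}=1.$$

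Rule 3 would have applied, so this case does not occur. □

## 4. Analysis of the potentials

This section proves Theorems 1 and 2. We begin with two facts about $V$. All inductions are on the size of the state.

**Lemma 4.** *Let $\mathbf b\in\mathbb Z^m$.*

(a) *$V(\mathbf b)\ge\max\{-1,b_1,\dots,b_m\}$.*

(b) *If $\mathbf b$ is live, then $V(\mathbf b-\mathbf a)+V(\mathbf b-\bar{\mathbf a})\le2V(\mathbf b)-1$ for every $\mathbf a\in\{0,1\}^m$.*

**Proof.** Part (a) holds by definition when at most one expert is live. Otherwise, (3) and induction give, for every $i$,

$$2V(\mathbf b)\ge1+(b_i-a_i)+(b_i-1+a_i)=2b_i.$$

Part (b) is immediate from (3) unless $\mathbf a$ is constant on the live experts. In that case it says

$$V(\mathbf b-\mathbf 1)\le V(\mathbf b)-1.\tag{8}$$

If $\mathbf b-\mathbf 1$ has at most one live expert, then $V(\mathbf b-\mathbf 1)=\max_ib_i-1$, and (a) gives (8). Otherwise let $\mathbf a'$ attain the maximum in (3) at $\mathbf b-\mathbf 1$. It is also allowed in (3) at $\mathbf b$. Applying (8) inductively to the two live successors gives

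$$2V(\mathbf b)\ge1+V(\mathbf b-\mathbf a')+V(\mathbf b-\bar{\mathbf a}')\ge 2V(\mathbf b-\mathbf 1)+2.\qquad\square$$

**Theorem 5** (*Coordinatewise convexity*)**.** *For every $\mathbf b\in\mathbb Z^m$ and every coordinate vector $\mathbf e_i$,*

$$V(\mathbf b+\mathbf e_i)+V(\mathbf b-\mathbf e_i)\ge2V(\mathbf b).$$

**Proof.** If no expert is live, then $V(\mathbf b)=-1$, the minimum value of $V$. If only expert $l$ is live, then $V(\mathbf b)=b_l$, and Lemma 4(a) gives $V(\mathbf b\pm\mathbf e_i)\ge(\mathbf b\pm\mathbf e_i)_l$. The claim follows in both cases.

Suppose at least two experts are live. Changing one coordinate cannot kill both, so $\mathbf b\pm\mathbf e_i$ are live. Let $\mathbf a$ attain the maximum in (3) at $\mathbf b$. By Lemma 4(b),

$$2V(\mathbf b\pm\mathbf e_i)\ge1+V(\mathbf b-\mathbf a\pm\mathbf e_i)+V(\mathbf b-\bar{\mathbf a}\pm\mathbf e_i).$$

Average these two inequalities, and use the induction hypothesis at $\mathbf b-\mathbf a$ and $\mathbf b-\bar{\mathbf a}$. The result is

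$$V(\mathbf b+\mathbf e_i)+V(\mathbf b-\mathbf e_i)\ge1+V(\mathbf b-\mathbf a)+V(\mathbf b-\bar{\mathbf a})=2V(\mathbf b).\qquad\square$$

**Proof of Theorem 1.** As a function of one coordinate, $\bar V$ is an average of linear interpolants of convex sequences, by Theorem 5. It is therefore convex in each coordinate. It is constant in $b_i$ on $(-\infty,-1]$, so it is also nondecreasing.

Let $\mathbf b$ be live and $\mathbf a\in[0,1]^m$, and let $\mathbf B$ and $\mathbf A$ be independent roundings of them. Then $\mathbf B$ is live with probability one. Lemma 4 gives $\bar V(\mathbf b)\ge0$ and

$$2\bar V(\mathbf b)-1\ge\mathsf E\,V(\mathbf B-\mathbf A)+\mathsf E\,V(\mathbf B-\bar{\mathbf A}).$$

The vector $\mathbf B-\mathbf A$ has independent coordinates and mean $\mathbf b-\mathbf a$. Jensen's inequality, applied to one coordinate at a time, yields

$$\mathsf E\,V(\mathbf B-\mathbf A)=\mathsf E\,\bar V(\mathbf B-\mathbf A)\ge\bar V(\mathbf b-\mathbf a).$$

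The same holds for $\bar{\mathbf A}$ and $\bar{\mathbf a}$. This proves (2), so $\bar V$ is a potential.

By Lemma 1, $R_{\rm bin}(m,k)\le R(m,k)\le V(k\mathbf 1)$. Lemma 5 in the next section gives the reverse inequality. □

For the second potential we use the ratio

$$\rho(t,j)=\binom t{\le j}\Big/\binom tj=\sum_{l=0}^j\ \prod_{r=0}^{l-1}\frac{j-r}{t-j+1+r}\qquad(0\le j\le t).\tag{9}$$

It is at least $1$, nondecreasing in $j$ and nonincreasing in $t$. By (4),

$$f_t(j)-f_{t+1}(j)=\frac{f_t(j)}{2\rho(t,j)}.\tag{10}$$

**Proof of Theorem 2.** Clearly $\Psi$ is nondecreasing. A live state has $u_t\ge2^{-t}$, so $\Psi\ge0$ there.

For integers $q\ge0$ put $\psi_q(b)=\sum_{t>q}f_t(b)$. Since $u_t$ is nonincreasing in $t$,

$$2\Psi(\mathbf b)+1=\min_{q\ge0}\Big(q+\sum_i\psi_q(b_i)\Big).\tag{11}$$

The minimum is attained when $q$ is the number of $t\ge1$ with $u_t(\mathbf b)\ge1$.

In fair coin tossing, the $(j+1)$st head arrives at expected time $2j+2$. Hence $\psi_0(j)=2j+1$ for integers $j\ge0$. So $\psi_0$ has slopes $0,1,2$ on $(-\infty,-1]$, $[-1,0]$, $[0,\infty)$, and is convex. By (4),

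$$\psi_q(b)=\tfrac12\big(\psi_{q-1}(b)+\psi_{q-1}(b-1)\big),$$

so every $\psi_q$ is convex.

Consider a contested round, and let $q$ be the minimizer just described. If $q\ge1$, convexity gives

$$\psi_{q-1}(b_i^+)+\psi_{q-1}(b_i^-)\le2\psi_q(b_i).$$

Using $q-1$ in (11) for both successors proves (2).

If $q=0$, then $u_1(\mathbf b)<1$, so only one expert $l$ is live. It is live in both successors, and therefore $\psi_0(b_l^+)+\psi_0(b_l^-)=2\psi_0(b_l)-2$. The other terms do not increase. Using $0$ in (11) for both successors again proves (2).

It remains to bound $\Psi(k\mathbf 1)$. Put $t=T_0+2$, $\rho=\rho(t,k)$ and $r=t-2k+1$. By (5), $f_t(k)<1/(2m)$, whereas $f_{2k+1}(k)=\frac12$. So $t>2k+1$. From (10), the monotonicity of (9), and $-\ln(1-v)\le2v$ on $[0,\frac12]$, we get

$$\ln m\le\ln\frac{f_{2k+1}(k)}{f_t(k)}\le\sum_{s=2k+1}^{t-1}\frac1{\rho(s,k)}\le\frac r\rho.$$

Bounding (9) by a geometric series gives $\rho-1\le k/r$. Hence $\rho(\rho-1)\le k/\ln m$, and so $\rho\le1+\sqrt{k/\ln m}$.

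By (10), the terms $u_s(k\mathbf 1)$ with $s\ge t$ have successive ratios at most $1-1/(2\rho)$. The first is below $\frac12$, so they sum to at most $\rho$. Therefore $2\Psi(k\mathbf 1)+1\le T_0+1+\rho$, which gives the claim. □

Every reachable state has $u_{T_0+2}<\frac12$. So $d$ and $\Psi$ can be computed from the values $f_t(b_i)$ with $t\le T_0+2$, using $\psi_q=\psi_0-\sum_{t=1}^qf_t$. Given a table of binomial tails, this takes $O(mT_0)$ operations. Since $T_0=O(k+\log m)$, the running time in Theorem 3(b) follows.

## 5. Lower bounds

The first bound completes Theorem 1. It is the adversary argument of Filmus et al. [5], which we include in our notation.

**Lemma 5.** $R_{\rm bin}(m,k)\ge V(k\mathbf 1)$.

**Proof.** We show by induction that, from any live integer state $\mathbf b$, binary experts can force an expected number of mistakes arbitrarily close to $V(\mathbf b)$.

Suppose only one expert is live, with budget $j$, and fix $\varepsilon\in(0,1)$. The experts always predict $+1$. The label is $-1$ on the first $j$ occasions when the master gives $-1$ probability less than $\varepsilon$, and is $+1$ otherwise. After $j+\lceil j/\varepsilon\rceil$ rounds, either $j$ rounds had mistake probability above $1-\varepsilon$, or at least $j/\varepsilon$ rounds had mistake probability at least $\varepsilon$. In both cases these probabilities sum to at least $(1-\varepsilon)j$.

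If at least two experts are live, the adversary plays a maximizer of (3) and a uniformly random label. This costs the master $\frac12$ in expectation, and induction applies to both successors. □

The second bound shows that $T_0+1$ cannot be replaced by $T_0$ in Theorem 3, for any value of $C$.

**Theorem 6** (*The extra mistake is needed*)**.** *Let $k=0$ and $m=2^n-1$ with $n\ge2$, so that $T_0=n-1$ and $R(m,0)\le n/2$. Every master with sure bound $T_0$ can be forced to make $T_0$ mistakes with probability one.*

**Proof.** The bound on $R$ comes from Theorem 2. Suppose that $2^j-1$ experts are live, where $j\ge2$, and that the master may make only $j-1$ more mistakes. This holds initially with $j=n$. The adversary lets $2^{j-1}$ live experts predict $+1$ and the rest predict $-1$.

Suppose the master predicts $-1$ with positive probability. The adversary can choose the label $+1$ and then split the live experts evenly $j-1$ times, each time choosing a label with mistake probability at least $\frac12$. This yields $j$ mistakes with positive probability, contradicting the sure bound.

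So the master predicts $+1$ with probability one. The label $-1$ then forces a mistake and restores the hypothesis with $j-1$ in place of $j$. This can be done $n-1$ times. □

## 6. Proof of Theorem 4

The idea is that the two successors have average $u_{d-1}$ at most about $\frac12$, so an excess on one side forces a deficit on the other. To turn this into a statement about depths, we compare how fast $u_s$ decreases in $s$ on the two sides. The comparison rests on the next lemma, whose proof follows that of the theorem.

**Lemma 6.** *Let $d\ge12$, $n=\lceil d\rceil$ and $-1<b\le\lfloor n/2\rfloor$. There is $\lambda\in(0,1]$ such that, for all $b'\in[b-1,b]$ and all non-integer $s\in[d-2,d]$,*

$$\frac\lambda2f_s(b')\le-\partial_sf_s(b')\le K\lambda f_d(b).\tag{12}$$

**Proof of Theorem 4.** Let $n=\lceil d\rceil$ and $\theta=n-d$. Then $0<\xi\le1$ and $\theta<4\xi$. Experts with $b_i\le-1$ contribute nothing to any sum below, so we discard them. Since $u_n(\mathbf b)\le\frac12$, Lemma 2(a) gives $b_i\le\lfloor n/2\rfloor$.

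Let $\lambda_i$ be given by Lemma 6 for $b_i$, and put

$$z_i=f_d(b_i),\qquad h=\sum_i\lambda_iz_i.$$

Then $\sum_iz_i=\frac12$ and $h>0$.

*Step 1: the two successors together.* We claim that

$$u_{d-1}(\mathbf b^+)+u_{d-1}(\mathbf b^-)\le1+\frac{\xi h}{4(K+1)}.\tag{13}$$

We have $f_d=(1-\theta)f_n+\theta f_{n-1}$ and $f_{d-1}=(1-\theta)f_{n-1}+\theta f_{n-2}$. Lemma 2(b) applies with $t=n$. So the left side of (13) is at most $1+\theta\sum_i\epsilon_i$, where

$$\epsilon_i=f_{n-2}(b_i^+)+f_{n-2}(b_i^-)-f_{n-2}(b_i)-f_{n-2}(b_i-1).$$

By (4) and Lemma 2(b) with $t=n-1$, we have $\epsilon_i\le0$ unless $n=2j+2$ is even and $j<b_i\le j+1$.

In that case put $\mu=4^{-j}\binom{2j}j$. The slopes of $f_{2j}$ on $[b_i-1,b_i]$ lie between $\mu j/(j+1)$ and $\mu$. Now $\epsilon_i$ is the difference between the increments of $f_{2j}$ over two subintervals of equal length at most $1$. Hence $\epsilon_i\le\mu/(j+1)$. On the other hand, (12) at $s=n-\frac32$ gives

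$$K\lambda_iz_i\ge\tfrac12\big(f_{2j}(b_i)-f_{2j}(b_i-1)\big)\ge\frac{\mu j}{2(j+1)}.$$

So in all cases

$$\epsilon_i\le\frac{4K\lambda_iz_i}{n-2}\le\frac{5K\lambda_iz_i}{d}.$$

Therefore $\theta\sum_i\epsilon_i\le20K\xi h/d_0$, which proves (13).

*Step 2: the successor $\mathbf b^y$.* Its depth is $d-1+\xi$. Put

$$z_i'=f_{d-1+\xi}(b_i^y),\qquad h'=\sum_i\lambda_iz_i'.$$

Then $\sum_iz_i'=\frac12=\sum_iz_i$. Integrating the upper bound in (12) gives $z_i'\le f_{d-1}(b_i)\le z_i+K\lambda_iz_i$. Since $\lambda_i\le1$,

$$h-h'\le\sum_{i:\,z_i>z_i'}(z_i-z_i')=\sum_{i:\,z_i'>z_i}(z_i'-z_i)\le\sum_{i:\,z_i'>z_i}K\lambda_iz_i\le Kh'.$$

Thus $h'\ge h/(K+1)$. For non-integer $s\in[d-1,d-1+\xi]$, the lower bound in (12) gives $-\partial_su_s(\mathbf b^y)\ge h'/2$. Integrating,

$$u_{d-1}(\mathbf b^y)\ge\frac12+\frac{\xi h}{2(K+1)}.\tag{14}$$

*Step 3: the successor $\mathbf b^{-y}$.* By (12), $-\partial_su_s(\mathbf b^{-y})\le Kh$ for non-integer $s\in[d-2,d]$. Together with (13) and (14), this gives

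$$u_{d-1-c\xi}(\mathbf b^{-y})\le\frac12-\frac{\xi h}{4(K+1)}+c\xi Kh<\frac12.$$

Hence $d(\mathbf b^{-y})<d-1-c\xi$. □

**Proof of Lemma 6.** We first show that $\rho$ changes slowly when $j\le2t/3$. For $j\ge1$,

$$\rho(t,j)=1+\frac{j}{t-j+1}\,\rho(t,j-1)\le3\rho(t,j-1).$$

For $j\ge0$,

$$\rho(t+1,j)\ge\binom t{\le j}\Big/\binom{t+1}j=\frac{t+1-j}{t+1}\,\rho(t,j)\ge\frac{\rho(t,j)}3.$$

Let $J=\lceil b\rceil$. Since $n\ge12$, we have $0\le J\le n/2\le2(n-3)/3$. Put $\lambda=1/\rho(n-3,J)$ and $t=\lfloor s\rfloor$, so that $t\in\{n-3,n-2,n-1\}$. For each nonnegative $j\in\{J-2,J-1,J\}$, the two inequalities above and the monotonicity of (9) give

$$\lambda\le1/\rho(t,j)\le81\lambda.$$

By (10), $-\partial_sf_s(j)=f_t(j)/(2\rho(t,j))$. By (4), $f_s(j)\le f_t(j)\le2f_s(j)$. Therefore

$$\frac\lambda2f_s(j)\le-\partial_sf_s(j)\le81\lambda f_s(j).$$

This holds trivially for negative $j$. It passes to $b'\in[J-2,J]$ by interpolation. Finally, $f_s(b')\le f_{d-2}(b)\le4f_d(b)$, which gives (12) with $K=324$. □

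## 7. Conclusion

We determined the optimal random master for continuous experts, for every number of experts and every integer loss bound. We also showed that its expected bound can be attained, up to an absolute constant, while exceeding the deterministic bound of [7] by at most one mistake. The smallest possible constant in Theorem 3 remains open. We also do not know whether an expected bound of $R(m,k)+O(1)$ can be achieved in time polynomial in both $m$ and $k$.

## Appendix. Deterministic masters

Mukherjee and Schapire [7] showed that continuous experts are no stronger than abstaining experts, whose predictions lie in $\{-1,0,+1\}$, when the master is deterministic and $m$ is very large. Unlike Theorem 1, that result needs a restriction on $m$. The proof uses pairing and orthogonal moves, both standard in vector balancing games; see [9].

**Theorem 7.** *Against abstaining experts, some deterministic master makes at most $2k+3^{m-1}$ mistakes. Against continuous experts, every deterministic master can be forced to make $2k+\lfloor\sqrt{k/7}\rfloor$ mistakes.*

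**Proof.** Group the nonzero vectors of $\{-1,0,+1\}^m$ into pairs $\{\mathbf x,-\mathbf x\}$. In a round with a mistake, the master's prediction determines which member of the pair equals $y\mathbf x$. The master alternates between the two members over its mistakes on that pair.

Exactly $3^{m-1}$ pairs have $x_i\ne0$, so the sum of $yx_i$ over all $M$ mistakes is at most $3^{m-1}$. Every expert therefore loses at least $(M-3^{m-1})/2$. This proves the first claim.

For the second, let $r=\lfloor\sqrt{k/7}\rfloor$. The adversary always contradicts the master, and all experts except the first two abstain. Track the vector

$$\mathbf v=(3r,3r)+\sum y\,(x_1,x_2),$$

where the sum is over past rounds. While both coordinates are below $4r$, the adversary takes $(x_1,x_2)$ to be a unit vector orthogonal to $\mathbf v$. After $t$ such rounds, $\|\mathbf v\|^2=18r^2+t$.

If both coordinates lie in $(0,4r)$, then both exceed $\sqrt2\,r>1$, so they remain positive after the next round. Such a vector also has $\|\mathbf v\|^2<32r^2$. Hence some coordinate reaches $4r$ within $14r^2\le2k$ rounds.

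From then on all experts abstain, through round $2k+r$. The expert for that coordinate has $\sum yx_i\ge r$, so its total loss is at most $k$. □
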